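# A Sum-of-Squares Proof of the SAR Unimodality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum likelihood estimation of the spatial autoregression (SAR) model reduces to a search over one parameter. The NORTHSTAR algorithm of Celik, Kazar, Shekhar, Boley and Lilja depends on their theorem that the objective function of this search is unimodal when the neighborhood relation is symmetric. Earlier proofs count polynomial roots and then perturb them, or bound the second derivative at critical points. This paper proves the theorem with one identity: the derivative of the objective function, multiplied by the sum of squared errors, has a derivative that is a sum of squares. The proof applies whenever the weight matrix has real eigenvalues that are not all equal and the residual is not identically zero, on any parameter interval where the model is nonsingular. Repeated eigenvalues, zero eigenvalues and an exact fit at one parameter value need no separate treatment.

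**Index Terms**

Spatial Autoregression Model, Maximum Likelihood, Unimodality, Sum of Squares.

## I. Introduction

Given observations at $n$ sites and a neighborhood relation among the sites, maximum likelihood estimation of the SAR model minimizes a function $\ell$ of the autocorrelation parameter $\rho$. This function is the sum of a log-determinant (log-det) term and the logarithm of a sum of squared errors (*SSE*).

Each evaluation of the log-det term is expensive, so $\ell$ is minimized by methods that use few evaluations, such as golden section search. These methods can miss the optimum if there are several local minima. The main theorem of Celik et al. [1, Theorem 4.1] rules this out: for a symmetric neighborhood relation, $\ell$ is unimodal ("unimodular" in their terminology) on $(-1,1)$.

The theorem would be immediate if $\ell'$ were increasing, but it need not be. The key idea of this paper is that, in the setting of [1], *SSE* $\times\,\ell'$ is increasing. This product has the same sign as $\ell'$, and its monotonicity can be checked in one line.

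### A. An Illustrative Example

Take a 2-by-2 grid with the four-neighborhood and number the cells cyclically. The neighborhood matrix has eigenvalues $1,0,0,-1$. For the observations $\mathbf y=(1,0,0,0)^T$ and one explanatory variable $\mathbf x=(7,0,1,0)^T$, the definitions below give

$$SSE=\frac{1+25\rho^2}{50},\qquad \ell'(\rho)=\frac{50\rho}{1+25\rho^2}+\frac{\rho}{1-\rho^2}.$$

Here $\ell'(1/5)>5>\ell'(2/5)$, so $\ell$ is not convex. However,

$$SSE\times\ell'(\rho)=\frac{\rho}{2}+\frac{13}{25}\cdot\frac{\rho}{1-\rho^2}$$

is strictly increasing on $(-1,1)$.

### B. Problem Statement

Let $\mathbf M=\mathbf x(\mathbf x^T\mathbf x)^{-1}\mathbf x^T$. The residual vector and the objective function of [1] are

$$\mathbf e(\rho)=(\mathbf I-\mathbf M)(\mathbf I-\rho\mathbf W)\mathbf y,\qquad 
\ell(\rho)=-\frac2n\ln\left|\det(\mathbf I-\rho\mathbf W)\right|+\ln\|\mathbf e(\rho)\|^2 . \tag{1}$$

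We write $SSE=\|\mathbf e\|^2$ and use the convention $\ln 0=-\infty$. The problem is as follows.

**Given:**

- A real $n$-vector $\mathbf y$ and a real $n$-by-$k$ matrix $\mathbf x$ of full column rank.
- A *neighborhood matrix* $\mathbf W=\mathbf D^{-1}\mathbf C$. Here $\mathbf C$ is symmetric and nonnegative, with zero diagonal and positive row sums, and $\mathbf D$ is the diagonal matrix of those sums.

**Find:**

- A proof that $\ell$ is strictly unimodal on $(-1,1)$.

**Constraint:**

- The residual $\mathbf e$ is not identically zero. Otherwise $\ell\equiv-\infty$ and there is nothing to minimize.

We call $\ell$ *strictly unimodal* on $(a,b)$ if there is a $\rho^*\in[a,b]$ such that $\ell'<0$ on $(a,\rho^*)$ and $\ell'>0$ on $(\rho^*,b)$. Then $\ell$ has at most one critical point. If $\rho^*$ is interior, it is the unique minimizer, because $\ell$ is continuous as a map into $[-\infty,\infty)$.

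As in [1], a monotone function counts as unimodal. This case does occur. With three mutually adjacent sites, $\mathbf x=(1,1,1)^T$ and $\mathbf y=(1,0,0)^T$, the function $\ell$ equals $\frac23\ln\frac{2+\rho}{1-\rho}$ plus a constant.

### C. Related Work

Earlier arguments fall into three categories.

*Root counting.* Celik et al. [1] write the likelihood as $p/q^{n/2}$, where $p$ is the determinant and $q$ is the *SSE*. They locate all zeros of its derivative when $p$ has $n$ distinct roots, and they reach the general case by perturbing $p$.

*Curvature at critical points.* The closest earlier work is that of Hillier and Martellosio [2]. They prove that the likelihood is single-peaked under a trace condition that covers weight matrices with real eigenvalues. Their argument determines the sign of the second derivative at a critical point, and they use the same method for an adjusted likelihood in [3]. The product *SSE* $\times\,\ell'$ also appears in their work, up to a constant, as a quadratic form in $\mathbf y$ whose sign determines the distribution of the estimator.

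*Reparameterization.* Liu, Xu and Lee [4] obtain concavity of the full SAR log-likelihood by the change of parameters that Olsen [5] introduced for the Tobit model.

The unimodality statement is therefore known, including its extension beyond neighborhood matrices. What this paper offers is the proof. We are not aware of an earlier appearance of identity (6) below.

### D. Contributions

1) We prove the theorem of [1] in strict form from one sum-of-squares identity. We assume only that the eigenvalues are real and not all equal, that $\mathbf I-\rho\mathbf W$ is nonsingular on the interval, and that $\mathbf e\not\equiv\mathbf 0$ (Theorem 4.1).
2) We explain the choice of multiplier. When the *SSE* is a quadratic with no real zero, the product *SSE* $\times\,\ell'$ is proportional to the derivative of $\ell$ with respect to an angle in which $\ell$ is strongly convex (Observation 4.1).

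### E. Outline of the Paper and Scope

Section II recalls the model, and Section III defines the function used in the proof. Section IV proves the theorem, interprets the proof and compares it with earlier ones. Section V concludes. The proof is complete at the end of Section IV-A. We do not study running time.

## II. Basic Concepts: The SAR Model

The SAR model is

$$\mathbf y=\rho\mathbf W\mathbf y+\mathbf x\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2\mathbf I).$$

Maximizing its log-likelihood over $\beta$ and $\sigma^2$, multiplying by $-2/n$ and dropping a constant gives (1).

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\mathbf W$, listed with multiplicity. Factoring the determinant, as has been standard since Ord [6], gives

$$\ell(\rho)=\ln\|\mathbf e\|^2-\frac2n\sum_{i=1}^n\ln|1-\rho\lambda_i| . \tag{2}$$

## III. Proposed Approach

### A. The Scaled Score

Suppose that the $\lambda_i$ are real and that $\mathbf I-\rho\mathbf W$ is nonsingular. Put $\mu_i=\lambda_i/(1-\rho\lambda_i)$, and let primes denote derivatives in $\rho$. Since $\mathbf e$ is affine in $\rho$, we have

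$$\mathbf e''=\mathbf 0,\qquad \mu_i'=\mu_i^2 . \tag{3}$$

Define the *scaled score*

$$S(\rho)=\frac1n\sum_{i=1}^n\left(\mathbf e^T\mathbf e'+\mu_i\|\mathbf e\|^2\right). \tag{4}$$

Differentiating (2) shows that

$$\ell'=\frac{2S}{\|\mathbf e\|^2}\qquad\text{wherever }\mathbf e\ne\mathbf 0 . \tag{5}$$

### B. The Eigenvalues of a Neighborhood Matrix

The following standard facts (compare [1, Lemmas 3.1 and 3.2]) show that a neighborhood matrix meets the hypotheses of our theorem.

**Lemma 3.1:** The eigenvalues of a neighborhood matrix $\mathbf W$ are real, lie in $[-1,1]$, and are not all equal.

*Proof:* They are real because $\mathbf W$ is similar to the symmetric matrix $\mathbf D^{-1/2}\mathbf C\mathbf D^{-1/2}$. The rows of $\mathbf W$ are nonnegative and sum to 1, so $|\lambda_i|\le\|\mathbf W\|_\infty=1$ and 1 is an eigenvalue. The eigenvalues are not all 1, because the trace is 0. ■

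## IV. Analysis of the Objective Function

### A. Why Is the Objective Function Unimodal?

**Theorem 4.1** (*SAR Unimodality Theorem*): Let $\mathbf W$ be a real matrix whose eigenvalues are real and not all equal. Suppose that $\mathbf I-\rho\mathbf W$ is nonsingular for all $\rho\in(a,b)$ and that $\mathbf e\not\equiv\mathbf 0$. Then $S'>0$ on $(a,b)$, and $\ell$ is strictly unimodal on $(a,b)$.

In particular, if $\mathbf W$ is a neighborhood matrix and $\mathbf e\not\equiv\mathbf 0$, then $\ell$ is strictly unimodal on $(-1,1)$.

*Proof:* Differentiating (4) and using (3) gives

$$S'=\frac1n\sum_{i=1}^n\left(\|\mathbf e'\|^2+2\mu_i\,\mathbf e^T\mathbf e'+\mu_i^2\|\mathbf e\|^2\right)=\frac1n\sum_{i=1}^n\left\|\mathbf e'+\mu_i\mathbf e\right\|^2 . \tag{6}$$

The map $\lambda\mapsto\lambda/(1-\rho\lambda)$ is one-to-one, so two of the $\mu_i$ differ. If both of their terms in (6) vanished at some point, then $\mathbf e=\mathbf e'=\mathbf 0$ there, and the affine function $\mathbf e$ would be identically zero. Hence $S'>0$.

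It follows that $S$ is negative to the left of some $\rho^*\in[a,b]$ and positive to its right. Wherever $S\neq0$, we have $\mathbf e\ne\mathbf 0$ by (4), so $\ell'$ has the sign of $S$ by (5). The last assertion follows from Lemma 3.1. ■

### B. Where Does the Multiplier Come From?

As $\rho$ varies, $\mathbf e(\rho)$ moves along a line at constant velocity. If the line misses the origin, the direction of $\mathbf e$ turns at a rate proportional to $1/\|\mathbf e\|^2$. Multiplying $\ell'$ by the *SSE* therefore amounts to differentiating with respect to the angle of the residual.

Theorem 4.1 does not use this picture. We make it precise here because it gives an independent proof of unimodality under the hypothesis that [1, Lemmas 4.1 and 4.2] place on the *SSE*.

**Observation 4.1:** Suppose that the eigenvalues of $\mathbf W$ are real and that $\|\mathbf e\|^2=c\left((\rho-\rho_0)^2+d^2\right)$ with $c,d>0$. Substitute $\rho=\rho_0+d\tan\phi$, where $|\phi|<\pi/2$. Then $\mathrm d^2\ell/\mathrm d\phi^2\ge2$ wherever $\mathbf I-\rho\mathbf W$ is nonsingular.

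*Proof:* Since $\|\mathbf e\|^2=cd^2/\cos^2\phi$, equation (2) becomes

$$\ell=\ln(cd^2)-\frac2n\sum_{i=1}^n\ln\left|(1-\rho_0\lambda_i)\cos\phi-d\lambda_i\sin\phi\right| .$$

The expression inside the $i$-th absolute value is a nonzero constant multiple of $\cos(\phi-\phi_i)$ for some constant $\phi_i$. Hence

$$\frac{\mathrm d^2\ell}{\mathrm d\phi^2}=\frac2n\sum_{i=1}^n\sec^2(\phi-\phi_i)\ge2 . \qquad ■$$

In this setting $\mathrm d\rho/\mathrm d\phi=\|\mathbf e\|^2/(cd)$, so $\mathrm d\ell/\mathrm d\phi=2S/(cd)$.

### C. How Does the Proof Compare with Related Approaches?

*1) Root counting:* The proof in [1] first finds a cancellation that lowers the degree of the numerator of $(p/q^{n/2})'$. It then places $n-1$ zeros by interlacing and the last by parity. Repeated and zero eigenvalues, which occur already in Section I-A, require a second lemma. That lemma concludes that the likelihood is unimodal or can be approximated arbitrarily well by unimodal functions. Identity (6) replaces both lemmas and gives strict unimodality directly. It also removes their assumption that $q$ has degree two and no real zero.

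*2) Curvature at critical points:* In outline and in our notation, the method of [2] starts from

$$\frac{\ell''}{2}=\frac{\|\mathbf e\|^2\|\mathbf e'\|^2-2(\mathbf e^T\mathbf e')^2}{\|\mathbf e\|^4}+\frac1n\sum_i\mu_i^2 ,$$

which can have either sign. It restricts attention to a critical point and substitutes the equation $\ell'=0$ to obtain

$$\frac{\ell''}{2}=\frac{\|\mathbf e\|^2\|\mathbf e'\|^2-(\mathbf e^T\mathbf e')^2}{\|\mathbf e\|^4}+\left[\frac1n\sum_i\mu_i^2-\Big(\frac1n\sum_i\mu_i\Big)^2\right].$$

The first term is nonnegative by the Cauchy–Schwarz inequality, and the second is a positive variance. A final step passes from the fact that every critical point is a strict local minimum to the global shape of $\ell$.

At a critical point this expression equals $S'/\|\mathbf e\|^2$, so the two proofs agree there. The gain is that $S'$ is positive everywhere, and is so term by term. The restriction to critical points, the substitution, the two inequalities and the local-to-global step all disappear. Moreover, $S$ stays smooth at an exact fit, where $\ell=-\infty$, so such data need not be excluded.

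*3) Reparameterization:* Olsen's device, used in [4], works in the $k+2$ variables $(1/\sigma,\rho/\sigma,\beta/\sigma)$. To deduce Theorem 4.1 in this way, one must establish joint concavity, verify strictness, and transfer the conclusion to the ratio of two variables after optimizing over the rest. The proof above stays in the single variable $\rho$ and uses only the product rule.

## V. Conclusions and Future Work

The unimodality theorem of [1] follows from the identity $S'=\frac1n\sum_i\|\mathbf e'+\mu_i\mathbf e\|^2$. The identity holds because the residual is affine in $\rho$ and $\mu_i'=\mu_i^2$.

Two directions are left for future work:

1) An asymmetric neighborhood relation can produce nonreal eigenvalues, and then (6) is no longer a sum of real squares. It would be useful to know whether another multiplier gives unimodality beyond the trace condition of [2].
2) Models with several autocorrelation parameters have a vector-valued score. One may ask whether it can be rescaled to satisfy a similar identity.
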